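# Existence of a direction in the directional first order approach: the sharp dimensions 6, 10 and 11

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional first order approach of Bai, Yao, Ye and Zhang replaces a nonconvex lower level program by its first order condition on a cone of upper level decisions. We determine when such a cone exists. For a generic lower level objective, it exists at every feasible point if and only if the upper level dimension is smaller than a number $\nu(Y)\in\{6,10,11,\infty\}$, which is read off from the lower level feasible set $Y$. In higher dimensions the exceptional points have codimension at least $\nu(Y)$. This bound is attained on an open set of objectives, even when stationarity is strengthened to local minimality. The obstruction disappears if the direction also restricts the lower level variable. As an application, we find the exact number of outcomes up to which the approach is generically available in multi-task principal-agent problems.

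## 1 Introduction

This paper concerns the bilevel program
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le 0, \tag{BP}$$
in which $x\in\mathbb R^n$, $n\ge1$, and $S(x)$ is the set of global solutions of
$$\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y:=\{y\in\mathbb R^m\mid g(y)\le0\}. \tag{P(x)}$$
The functions $f$ and $g$ are smooth, meaning $C^\infty$. We assume that $Y\neq\emptyset$ and that the linear independence constraint qualification (LICQ) holds on $Y$. The case $Y=\mathbb R^m$ is allowed. With $\widehat N_Y$ the regular normal cone, put
$$S_{\rm FO}(x):=\{y\in Y\mid 0\in\nabla_yf(x,y)+\widehat N_Y(y)\}.$$

Without convexity, $S$ and $S_{\rm FO}$ may differ in every neighborhood of a solution $(\bar x,\bar y)$ [11]. Bai, Yao, Ye and Zhang [1] observed that they can still agree near $\bar y$ when $x-\bar x$ stays in a thin cone around a suitable vector $u$. We call such a direction *admissible*. The optimality conditions in [1] start from an admissible direction, so we ask: *for a typical lower level program, does every feasible point have one?*

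### 1.1 The question in the principal-agent problem

Suppose that an agent chooses efforts $y$ in a box $Y\subset\mathbb R^m$ at cost $\psi(y)$. Outcome $j\in\{1,\dots,n\}$ occurs with probability $P_j(y)$ and earns the agent the utility $x_j$. Then
$$f(x,y)=\psi(y)-\sum_{j=1}^n x_jP_j(y). \tag{1}$$
In [1, Section 3.3], an admissible direction is found at an optimal contract for a single task, under the spanning condition and a nondegeneracy assumption. General distributions and several tasks are not covered.

### 1.2 Existing results

The criterion of [1, Theorem 3.1] requires $S$ to have a value near $\bar y$, and $S_{\rm FO}$ to have only one, for $x$ in the cone. The sufficient conditions given there for the second requirement all produce a Lipschitz localization of $S_{\rm FO}$ on a full neighborhood. They therefore miss the degenerate minimizers that occur stably once $n\ge2$.

Genericity arguments for (BP), including the bound $n+1$ on the number of global minimizers, go back to Mirrlees [11]. For $n=1$, Jongen and Shikhman [8] described the generic feasible set, and Ke, Yao, Ye and Zhang [9] proved generic partial calmness. For general $n$, Bolte, Le, Pauwels and Vaiter [4] showed that a piecewise Morse property is generic. Jiang, He, Hong and Zhang [7] showed that lower level regularity at almost every $x$ is prevalent, whereas regularity at every $x$ is not. These results leave aside the degenerate points, where our question is decided.

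Degenerate minima in generic families are classical in singularity theory; see [3, 14], and [12] for boundaries and corners. We borrow from that theory the elimination of nondegenerate variables and the counting of codimensions. The interior singularities used below are also known there. In the complex setting, the critical points created by a linear perturbation are counted by polar curves [13]. To our knowledge, the real existence problem studied here has not been considered.

### 1.3 Our results

Two examples show what can happen. For $f=y^4-x_1y+x_2y^2$, the map $S_{\rm FO}$ has no single-valued localization at the origin. Nevertheless, the stationary point is unique when $|x_2|\le x_1$ and $x_1$ is small. Hence $u=(1,0)$ is admissible. Now take
$$f=y_1^2y_2^2+y_1^6+y_2^6-x_1y_1-x_2y_2 .$$
Along $x=tu$ with $u_1u_2\ne0$, one local minimizer appears near each axis, with value asymptotic to $-5|tu_i/6|^{6/5}$. For almost every $u$ these two values differ, so no direction is admissible.

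A small perturbation destroys the second example, and the issue is how many parameters make such behavior unavoidable. Define
$$\nu(Y):=\begin{cases}\infty&\text{if } m=1,\\ 11&\text{if } m\ge2\text{ and }Y=\mathbb R^m,\\ 6&\text{if } m\ge3\text{ and at least two constraints are active at some point of }Y,\\ 10&\text{otherwise.}\end{cases}$$
Thus $\nu=10$ for a square or a ball of dimension at least two, and $\nu=6$ for a cube. We prove the following.

- After adding almost any polynomial in $y$ to $f$, the feasible points without an admissible direction form a set of dimension at most $n-\nu(Y)$. There are none if $n<\nu(Y)$. Only inf-compactness is assumed (Theorem 3.1).
- For every $Y$ and every $n\ge\nu(Y)$, this bound is attained on an open set of objectives. The failure is caused by nondegenerate local minimizers, so no local optimality condition can repair it (Theorem 4.1).
- For (1) with a generic cost, every feasible point has an admissible direction if there is one task, or two tasks and at most 10 outcomes, or at most 6 outcomes. These limits are sharp (Corollary 4.1).
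- With directions in $(x,y)$, the approach is generically available at every feasible point in all dimensions (Theorem 4.2).

### 1.4 Organization

Section 2 collects definitions and reduces the lower level program to its degenerate variables. Section 3 constructs admissible directions. Section 4 treats the points that have none, and Section 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the open unit ball, $\mathbf 1=(1,\dots,1)$, and $a\sim b$ for $a/b\to1$. A local minimizer is *nondegenerate* if strict complementarity and the second order sufficient condition hold. Such minimizers persist under $C^2$-small perturbations of the objective.

**Definition 2.1** ([5]). For $u\ne0$ let
$$\mathcal V_{\varepsilon,\delta}(u):=\{0\}\cup\Big\{d\in\varepsilon\mathbb B\setminus\{0\}\ \Big|\ \big|d/|d|-u/|u|\big|\le\delta\Big\},$$
and let $\mathcal V_{\varepsilon,\delta}(0):=\varepsilon\mathbb B$.

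**Definition 2.2** ([1, Definition 4.1]). A direction $u$ is *admissible* at $(\bar x,\bar y)\in\operatorname{gph}S$ if, for some $\varepsilon,\delta>0$,
$$S_{\rm FO}(x)\cap(\bar y+\varepsilon\mathbb B)=S(x)\cap(\bar y+\varepsilon\mathbb B)\qquad\forall x\in\bar x+\mathcal V_{\varepsilon,\delta}(u).$$
In the terminology of [1], (BP) then has an SCOP reformulation along $u$.

*Inf-compactness* holds at $\bar x$ if, for some $\alpha>\inf_Yf(\bar x,\cdot)$, the sets $\{y\in Y\mid f(x,y)\le\alpha\}$ are uniformly bounded for $x$ near $\bar x$. It is automatic for compact $Y$.

**Proposition 2.1** (cf. [1, Proposition 3.1]). *Let $\bar y\in S(\bar x)$ and let inf-compactness hold at $\bar x$. Suppose that $u\ne0$ satisfies*
$$\big(\nabla_xf(\bar x,y)-\nabla_xf(\bar x,\bar y)\big)u>0\qquad\forall y\in S(\bar x)\setminus\{\bar y\}. \tag{2}$$
*Then for each neighborhood $W$ of $\bar y$ there are $\varepsilon,\delta>0$ such that $\emptyset\ne S(x)\subseteq W$ whenever $\bar x\ne x\in\bar x+\mathcal V_{\varepsilon,\delta}(u)$.*

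*Proof.* Near $\bar x$ the sets $S(x)$ are nonempty and uniformly bounded. Let $x^j=\bar x+t_ju^j$ with $t_j\downarrow0$ and $u^j\to u$, and let $y^j\in S(x^j)$ converge to $y$. Then $y\in S(\bar x)$ and
$$f(x^j,y^j)-f(\bar x,y^j)\le f(x^j,\bar y)-f(\bar x,\bar y).$$
Divide by $t_j$ and pass to the limit. Then (2) forces $y=\bar y$. ∎

We use two standard tools.

**(T1)** Let $\pi:\mathcal M\to\mathbb R^a$ and $\Theta:\mathcal M\to\mathbb R^b$ be smooth submersions, and let $Z\subseteq\mathbb R^b$ be a submanifold. Then $\Theta|_{\pi^{-1}(p)}$ is transverse to $Z$ for almost every $p$. This is Sard's theorem applied to $\pi|_{\Theta^{-1}(Z)}$; see [6].

**(T2)** A set defined by a first order formula in polynomial inequalities is semialgebraic, and is a finite union of smooth submanifolds. Each point of its closure is the endpoint of a real analytic arc that otherwise lies in the set [2, 10].

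**The reduced objective.** By LICQ, a point of $Y$ with $a$ active constraints has a chart in which $Y$ becomes $\mathbb R^{m-a}\times\mathbb R^a_+$ and the point lies in the *base* $\mathbb R^{m-a}\times\{0\}$. Fix countably many charts whose bases cover $Y$. A *frame* is one of these charts together with a partition $y=(\eta,s,z,\zeta)$ of its coordinates, where $(\eta,s)$ are the base coordinates. Its *type* is $(c,k):=(\dim s,\dim z)$. Put
$$w:=(s,z),\qquad C:=\mathbb R^c\times\mathbb R^k_+ .$$

A frame is *adapted* to $(\bar x,\bar y)\in\operatorname{gph}S$ if $\bar y$ lies in its base and, at $(\bar x,\bar y)$:

- $\nabla_zf=0$ and $\nabla_\zeta f>0$;
- $\nabla^2_{\eta\eta}f$ is positive definite and has the same rank as the Hessian in $(\eta,s)$.

An adapted frame exists, because a positive semidefinite matrix has a positive definite principal submatrix of the same rank. Translate $\bar y$ to the origin, let $\eta(x,w)$ solve $\nabla_\eta f(x,\eta,w,0)=0$, and set
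$$h(x,w):=f(x,\eta(x,w),w,0),\qquad h_0(w):=h(\bar x,w)-h(\bar x,0).$$
For $(x,y)$ near $(\bar x,\bar y)$ with $y\in Y$, we have $f(x,y)\ge h(x,w)$ and
$$y\in S_{\rm FO}(x)\iff y=(\eta(x,w),w,0)\ \text{ and }\ -\nabla_wh(x,w)\in N_C(w). \tag{3}$$
We call $w$ *stationary* if the last inclusion holds.

The function $h_0$ is nonnegative on $C$ near $0$. By the choice of frame, $\nabla h_0(0)=0$, and the Schur complement $\nabla^2_{ss}h_0(0)$ vanishes. Nonnegativity then gives $\nabla^2_{sz}h_0(0)=0$ and $\nabla^3_{sss}h_0(0)=0$. Hence
$$\text{the Taylor series of }h_0\text{ has no terms }\ s_i,\ z_i,\ s_is_j,\ s_iz_j,\ s_is_js_l . \tag{4}$$
These are $c+\kappa(c,k)$ linear conditions, where
$$\kappa(c,k):=k+ck+\binom{c+1}2+\binom{c+2}3 .$$

## 3 Existence of an admissible direction

Put $K:=2n+4$ and fix an integer $D\ge(n+2)(K+1)$. Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $D$, with Lebesgue measure.

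**Theorem 3.1.** *For every smooth $f$ and almost every $p\in\mathcal P$, the program with lower level objective $f(x,y)+p(y)$ has the following property. There is a countable union $\Sigma$ of submanifolds of $\mathbb R^{n+m}$ of dimension at most $n-\nu(Y)$ such that a nonzero admissible direction exists at every $(\bar x,\bar y)\in\operatorname{gph}S\setminus\Sigma$ where inf-compactness holds. If $n<\nu(Y)$, then $\Sigma=\emptyset$.*

We first identify the reduced objectives whose stationary point can be made unique by tilting. We then show that generically the required tilt is compatible with (2).

### 3.1 Sufficient conditions for single-valued directional localization

Let $\mathcal J_j$ be the space of polynomials in $w$ of degree at most $j$ without constant term. Define *exceptional sets* $E_{c,k}\subseteq\mathcal J_K$ as follows.

- $E_{0,k}=E_{1,0}=\emptyset$.
- $E_{1,1}$ consists of the polynomials with no term $s^iz^j$ such that $i+2j\le5$.
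- $E_{2,0}$ consists of the polynomials with no terms of degree at most 3, whose quartic part is $q_4=(\lambda_1\lambda_2)^2$ for real linear forms $\lambda_1,\lambda_2$, and whose quintic part $q_5$ vanishes on the real zeros of $q_4$.
- For all other types, $E_{c,k}$ is the subspace defined by (4).

These sets are semialgebraic, and every type of frame of $Y$ satisfies
$$\operatorname{codim}E_{c,k}\ge c+\nu(Y). \tag{5}$$
To see this, note first that $E_{1,1}$ has codimension $11$, and that type $(1,1)$ occurs only if $\nu\le10$.

In $E_{2,0}$, the pair $(q_4,q_5)\in\mathbb R^5\times\mathbb R^6$ depends on $3+4$ parameters if $q_4$ has two zero lines, and on $2+5$ parameters if it has one. The pair is zero if $q_4=0$. With the nine terms of lower degree, the codimension is $13$. This type occurs only if $\nu\le11$.

For the remaining types:

- $\kappa(1,k)\ge6$ for $k\ge2$, and then $\nu=6$;
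- $\kappa(2,k)\ge10$ for $k\ge1$, and then $\nu\le10$;
- $\kappa(c,k)\ge16$ for $c\ge3$, and then $\nu\le 11$.

In this subsection we assume that, for some $\gamma_0>0$,
$$h_0(w)\ge\gamma_0|w|^K\qquad\text{for all }w\in C\text{ near }0. \tag{6}$$
The next lemma adapts a curve selection argument of Milnor [10, §3].

**Lemma 3.1.** *Assume (6) and let $\gamma>0$. For all sufficiently small $w\in C\setminus\{0\}$,*
$$\langle q,w\rangle\ge\gamma|q||w|\quad\Longrightarrow\quad\operatorname{dist}\big(-\nabla h_0(w)-q,\,N_C(w)\big)>|w|^K .$$

*Proof.* Let $P$ be the Taylor polynomial of $h_0$ of degree $K$. Then $\nabla P-\nabla h_0=O(|w|^K)$, and $P\ge\frac12\gamma_0|w|^K$ on $C$ near $0$.

Suppose that the lemma fails. For some $M$, the origin is then in the closure of the semialgebraic set of those $w\in C\setminus\{0\}$ for which there are $q$ and $\lambda\in N_C(w)$ with
$$\langle q,w\rangle\ge\gamma|q||w|,\qquad|\nabla P(w)+q+\lambda|\le M|w|^K .$$
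By (T2), there is an analytic arc $w(\tau)$ with $w(0)=0$ that lies in this set for $\tau>0$.

For small $\tau>0$, each $z_i(\tau)$ is either positive or identically zero, so $\langle\lambda,\dot w\rangle=0$. The unit vectors $\dot w/|\dot w|$ and $w/|w|$ have the same limit, so $\langle q,\dot w\rangle\ge0$. Therefore $\frac{d}{d\tau}P(w)\le M|w|^K|\dot w|$. Integration gives $P(w(\tau))\le O(|w(\tau)|^{K+1})$, a contradiction. ∎

**Proposition 3.1.** *Assume (4) and (6), and suppose that the Taylor polynomial of $h_0$ of degree $K$ is not in $E_{c,k}$. Then there is $\ell\in\mathbb R^{c+k}$ with the following property. If $u\ne0$ and $\nabla^2_{wx}h(\bar x,0)u=\ell$, then for some $\varepsilon,\delta>0$ there is at most one stationary point in $C\cap\varepsilon\mathbb B$ for each $x\in\bar x+\mathcal V_{\varepsilon,\delta}(u)$.*

*Proof.* For $x=\bar x$, apply Lemma 3.1 with $q=0$. Otherwise write $x=\bar x+tu'$ with $t>0$. All asymptotic notation refers to $(t,u',w)\to(0,u,0)$. We have
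$$\nabla_wh(x,w)=\nabla h_0(w)+t(\ell+o(1)),\qquad\nabla^2_{ww}h(x,w)=\nabla^2h_0(w)+O(t). \tag{7}$$
Apply Lemma 3.1 with $q=0$ and with $q=\nabla_wh(x,w)-\nabla h_0(w)$. It shows that stationary points satisfy
$$|w|^K=O(t),\qquad\langle\ell,w\rangle\le o(|w|). \tag{8}$$
By the definition of $E_{c,k}$, four cases remain.

*Case 1: $c=0$.* Take $\ell=\mathbf 1$. Since $\langle\ell,w\rangle\ge|w|$ on $C$, (8) gives $w=0$.

*Case 2: type $(1,0)$, or type $(1,1)$ with $\partial_{zz}h_0(0)>0$.* The first type reduces to the second by adding a variable $z$ and the term $z^2$. Take $\ell=(-1,0)$, and let $Z(x,s)$ be the smooth solution of $\partial_zh(x,s,Z)=0$. A point is stationary exactly when $z=\max\{Z,0\}$ and
$$\rho(x,s):=\partial_sh(x,s,\max\{Z(x,s),0\})=0 .$$
At each point, the continuous function $\rho$ equals one of the smooth functions $\rho_1:=\partial_sh(x,s,0)$ and $\rho_2:=\partial_sh(x,s,Z(x,s))$. By (4),
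$$\rho_i(x,s)=\rho_i(\bar x,s)-t(1+o(1)),\qquad\rho_i(\bar x,s)=O(s^2),\qquad Z=O(s^2+t).$$

Let $\rho(x,s)=0$, and let $i$ be any index with $\rho_i(x,s)=0$. Then $t\sim\rho_i(\bar x,s)=O(s^2)$, so $s\neq 0$ and $z=O(s^2)$. Now (8) gives $s>0$ and $s^K=O(\rho_i(\bar x,s))$. For small $s$, this is possible only if $\rho_i(\bar x,\cdot)$ vanishes at $0$ to a finite order $r$. Consequently
$$\partial_s\rho_i(x,s)=(r+o(1))\,t/s+O(t)>0 .$$
Thus $\rho(x,\cdot)$ changes sign from negative to positive at each of its zeros in a fixed interval around $0$. It has at most one zero there.

*Case 3: type $(1,1)$ with $\partial_{zz}h_0(0)=0$.* The cubic part of $h_0$ is $z(a_1s^2+a_2sz+a_3z^2)$. It is nonnegative for $z\ge0$, so the quadratic factor is positive semidefinite. Let $b\ge0$ be the coefficient of $s^4$.

Suppose that $a_1=b=0$. Then $a_2=0$, and for each $\omega\ge0$,
$$h_0(s,\omega s^2)=(b_1+b_2\omega)s^5+O(s^6),$$
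where $b_1,b_2$ are the coefficients of $s^5$ and $s^3z$. Nonnegativity forces $b_1=b_2=0$, which puts the Taylor polynomial in $E_{1,1}$. Hence $a_1>0$ or $b>0$.

Take $\ell=(-\theta,1)$ with a small $\theta>0$. By (7) the origin is not stationary. By (8), stationary points lie in the sector $s>0$, $0\le z\le2\theta s$.

If $a_1>0$ and $\theta$ is small, then $\partial_zh_0\ge0$ in this sector near $0$. Hence $\partial_zh>0$ there.

If $a_1=0<b$ and $\theta$ is small, then in the sector near $0$ we have $\partial_sh_0\ge2bs^3$ and $\partial_zh_0\ge-Ms^3$, with $M>0$ independent of $\theta$. The equation $\partial_sh=0$ gives $s^3\le\theta t/b$. Thus, for $\theta<b/(2M)$,
$$\partial_zh\ge t/2-M\theta t/b>0 .$$

In both situations every stationary point has $z=0$. Case 2, applied to $h(x,s,0)$ and the direction $u/\theta$, gives uniqueness.

*Case 4: type $(2,0)$.* The quartic part $q_4$ is nonnegative, and $q_5$ vanishes on its real zeros. Real linear factors of a nonzero nonnegative form have even multiplicity. Since the Taylor polynomial is not in $E_{2,0}$, it follows that $q_4$ is a positive definite quadratic form times a nonzero semidefinite one. Diagonalizing both forms, we may assume that
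$$q_4=(s_1^2+s_2^2)(\alpha s_1^2+\beta s_2^2),\qquad\alpha\ge0,\quad\beta>0 .$$
In these coordinates take $\ell=(-1,0)$.

The function $s_1^{-3}\partial_2h_0(s_1,s_1\omega)$ is smooth and equals $2\omega(\alpha+\beta+2\beta\omega^2)$ at $s_1=0$. It therefore has a smooth root $\omega(s_1)$ with $\omega(0)=0$. The substitution $s_2\mapsto s_2+s_1\omega(s_1)$ changes neither $q_4$ nor $\ell$. After it, $\partial_2h_0(s_1,0)\equiv0$, so
$$h_0=\phi(s_1)+s_2^2\Psi(s),\qquad\Psi(s)=(\alpha+\beta)s_1^2+\beta s_2^2+O(|s|^3),$$
with $\phi,\Psi$ smooth. By (6), $\phi$ has a finite even order $r\ge4$ and a positive leading coefficient. Let $\sigma=\sigma(t)>0$ be the small solution of $\phi'(\sigma)=t$. Then $t=O(\sigma^3)$.

At a stationary point, $\partial_1h_0\sim t$ and $\partial_2h_0=o(t)$. The first relation gives $t=O(|s|^3)$. Since $2\Psi+s_2\partial_2\Psi$ is comparable to $|s|^2$, the second gives $|s_2||s|^2=o(t)$. Hence $s_2=o(|s|)$ and $\partial_1h_0=\phi'(s_1)+o(t)$. We conclude that
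$$s_1\sim\sigma,\qquad s_2=o(t/\sigma^2).$$
These relations also hold on the segment joining any two stationary points. On that segment, (7) gives
$$\partial_{11}h\sim(r-1)\,t/\sigma,\qquad\partial_{12}h=o(t/\sigma),\qquad\partial_{22}h\sim2(\alpha+\beta)\sigma^2 .$$
As $t/\sigma=O(\sigma^2)$, the Hessian is positive definite along the segment. The two stationary points therefore coincide. ∎

### 3.2 Generic validity of the conditions

The following lemma is an elementary substitute for the classical fact that finite determinacy fails only in infinite codimension.

**Lemma 3.2.** *Let $c+k\ge1$. The sets*
$$B_j:=\Big\{P\in\mathcal J_j\ \Big|\ \liminf_{w\to0,\ w\in C\setminus\{0\}}P(w)/|w|^j=0\Big\}$$
*are semialgebraic, and $\operatorname{codim}B_K\ge c+K/2>c+n$.*

*Proof.* Semialgebraicity follows from (T2). Elements of $B_1$ are nonnegative on $C$, hence independent of $s$. So $\operatorname{codim}B_1\ge c$.

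For $i<j$, truncation maps $B_j$ into $B_i$. If $j$ is even, each line $P+\mathbb R|w|^j$ meets $B_j$ at most once. Thus $B_j$ has positive codimension in every fiber of the truncation, and $\operatorname{codim}B_j\ge\operatorname{codim}B_i+1$. Apply this along $1,2,4,6,\dots,K$. ∎

**Proposition 3.2.** *For almost every $p\in\mathcal P$, the objective $f+p$, again denoted by $f$, has the following properties for all $(\bar x,\bar y)\in\operatorname{gph}S$ and all adapted frames.*

*(a) The set $S(\bar x)=\{\bar y,y_1,\dots,y_r\}$ is finite, and the linear map*
$$Lu:=\Big(\nabla^2_{wx}h(\bar x,0)u,\ \ \nabla^3_{ssx}h(\bar x,0)u,\ \ \big((\nabla_xf(\bar x,y_i)-\nabla_xf(\bar x,\bar y))u\big)_{i\le r}\Big)$$
*is onto $\mathbb R^{c+k}\times\mathrm{Sym}_c\times\mathbb R^r$, where $\mathrm{Sym}_c$ denotes the symmetric $c\times c$ matrices.*

*(b) Condition (6) holds.*

*(c) The Taylor polynomial of $h_0$ is not in $E_{c,k}$, unless $(\bar x,\bar y)$ belongs to a countable union $\Sigma$ of submanifolds of dimension at most $n-\nu(Y)$.*

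*Proof.* Elements of $\mathcal P$ realize arbitrary jets of order $K$ at any $n+2$ distinct points. Indeed, if a linear form $\lambda$ separates the points $y_j$, then multiples of $\prod_{j\ne i}(\lambda(y)-\lambda(y_j))^{K+1}$ prescribe the jet at $y_i$ without affecting the others.

Write $f_p=f+p$. Fix a frame and $r\le n+1$ further charts; there are countably many such choices. Let $\mathcal M$ consist of all $(p,x,y,y_1,\dots,y_r)$ such that $y,y_1,\dots,y_r$ are distinct points of the respective bases and
$$\nabla_\eta f_p(x,y)=0,\qquad\nabla^2_{\eta\eta}f_p(x,y)\succ0 .$$
This is a manifold with local coordinates $(p,x,s,y_1,\dots,y_r)$. Each of its points determines a reduced function $h$ near $(x,(s,0))$.

Let $J:\mathcal M\to\mathcal J_K$ give the Taylor polynomial of $h(x,\cdot)$ at $(s,0)$ without its constant term. With $\nabla'$ denoting the gradient along a base, let
$$\Theta:=\Big(\nabla_wh,\ \nabla^2_{ss}h,\ \big(f_p(x,y_i)-h\big)_{i\le r},\ \big(\nabla'f_p(x,y_i)\big)_{i\le r}\Big),$$
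where $h$ and its derivatives are evaluated at $(x,(s,0))$.

Given $Q\in\mathcal J_K$, add to $p$ a polynomial whose $K$-jet at $y$ is $Q(w-(s,0))$ and whose jets at the $y_i$ are arbitrary. The point stays in $\mathcal M$. Since $h$ is obtained by minimizing in $\eta$, and $Q$ does not involve $\eta$, the value of $J$ increases by $Q$. Hence $J$ and $\Theta$ are submersions.

Take $r=0$. The fibers of $\mathcal M\to\mathcal P$ are then submanifolds of $\mathbb R^{n+m}$ of dimension $n+c$. Apply (T1) to $J$ and to the finitely many manifolds that make up $B_K$ and $E_{c,k}$. By (5), we obtain (c). By Lemma 3.2, the image of almost every fiber misses $B_K$. If a nonnegative $h_0$ violates (6), its Taylor polynomial lies in $B_K$. This proves (b).

Next apply (T1) to $\Theta$ and $\{0\}$. For distinct $\bar y,y_1,\dots,y_r\in S(\bar x)$ and an adapted frame, we have $\Theta=0$. So the derivative of $\Theta$ in $(x,s,y_1,\dots,y_r)$ is onto.

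By (4) and stationarity, the first three components of $\Theta$ have zero derivative in $s$ and in the $y_i$. Their derivative in $x$ is $L$, which is therefore onto. This is impossible for $r=n+1$. Thus $|S(\bar x)|\le n+1$, and (a) follows by listing all of $S(\bar x)$. ∎

*Proof of Theorem 3.1.* Take $p$ and $\Sigma$ from Proposition 3.2, and let $(\bar x,\bar y)$ be as in the theorem. Proposition 3.1 supplies $\ell$. Choose $u\ne0$ with $Lu=(\ell,0,\mathbf 1)$; if the target of $L$ is trivial, any $u\neq0$ will do.

By (3) and Proposition 3.1, there is a ball $W$ around $\bar y$ such that $S_{\rm FO}(x)\cap W$ has at most one element for $x$ in a directional neighborhood of $\bar x$ along $u$. After shrinking that neighborhood, Proposition 2.1 gives $S(x)\cap W\ne\emptyset$. Since $S(x)\subseteq S_{\rm FO}(x)$, the two intersections are equal. ∎

**Remark 3.1.** Under (a), no point with $c\ge1$ admits a Lipschitz localization of $S_{\rm FO}$. Indeed, choose $u$ with $\nabla^2_{sx}h(\bar x,0)u\ne0$. By (4), $\nabla_sh(\bar x+tu,w)\ne0$ whenever $w=O(t)$ and $t>0$ is small. These points are therefore outside the scope of the sufficient conditions in [1, Section 3.1].

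## 4 Points without an admissible direction

We measure perturbations by
$$\|\varphi\|_*:=\sup\big\{e^{-|y|^2}|\partial^\alpha\varphi(x,y)|\ \big|\ |x|\le1,\ y\in\mathbb R^m,\ |\alpha|\le8\big\}.$$
In particular, elements of $\mathcal P$ with small coefficients are small in this sense.

**Theorem 4.1.** *Let $n\ge\nu:=\nu(Y)$. There are a smooth $f^0$, affine in $x$, and $\epsilon>0$ with the following property. For every smooth $f$ with $\|f-f^0\|_*<\epsilon$ and every $x''\in\mathbb R^{n-\nu}$ with $|x''|<\epsilon$, there are $\bar x=(x',x'')$ and $\bar y$ such that:*

*(i) $S(\bar x)=\{\bar y\}$, and inf-compactness holds at $\bar x$;*

*(ii) for each $u$ in a dense subset of $\mathbb R^n$ and all small $t>0$, the program ${\rm P}(\bar x+tu)$ has a nondegenerate local minimizer $y_t\notin S(\bar x+tu)$, and $y_t\to\bar y$ as $t\downarrow 0$.*

*Consequently, no direction is admissible at $(\bar x,\bar y)$, and such points form a nonempty set of Hausdorff dimension at least $n-\nu$.*

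*Proof.* Every $\mathcal V_{\varepsilon,\delta}(u_0)$ contains an initial segment of one of the rays in (ii). Also, the points $(\bar x,\bar y)$ project onto a ball in $\mathbb R^{n-\nu}$. So it suffices to prove (i) and (ii).

*Step 1: three models.* Choose a polynomial $H$ and a set of *low* monomials from the table. The constant monomial is always disregarded.

| $\nu$ | $(c,k)$ | $H$ | low monomials | marked |
|---|---|---|---|---|
| 6 | $(1,2)$ | $s^4-s^2(z_1+z_2)+z_1^2+6z_1z_2+2z_2^2$ | $s,s^2,s^3,z_1,z_2,sz_1,sz_2$ | $s^3$ |
| 10 | $(1,1)$ | $s^6+12s^4z-9s^2z^2+2z^3$ | $s^iz^j$ with $i+2j\le5$ | $s^5$ |
| 11 | $(2,0)$ | $s_1^2s_2^2+s_1^6+s_2^6$ | $s_1^5$, $s_2^5$, and all of degree $\le4$ except $s_1^2s_2^2$ | $s_1^5,s_2^5,s_1s_2^3,s_1^3s_2$ |

In each row there are exactly $\nu$ unmarked low monomials. Call them $\mu_1,\dots,\mu_\nu$.

We have $H>0$ on $C\setminus\{0\}$. In the first row, the part quadratic in $z$ is at least $(z_1+z_2)^2$. In the second, $12s^4-9s^2z+2z^2$ is a positive definite form in $(s^2,z)$.

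Every nonconstant monomial that is not low is $O(H)$ on bounded subsets of $C$. In the first two rows this follows from weighted homogeneity, with weights 1 for $s$ and 2 for $z$. In the third row, use $2|s_1^4s_2|\le s_1^2s_2^2+s_1^6$, its mirror image, and $|s|^6=O(H)$.

By LICQ and the definition of $\nu$, we have $m\ge c+k$, and some point of $Y$ has exactly $k$ active constraints. Take a chart $y=(\eta,w)$ centered there. Let $0\le\chi\le1$ be a smooth cutoff, compactly supported in the chart and equal to 1 near its center. Define
$$f^0(x,y):=\chi(y)\Big(|\eta|^2+H(w)+\sum_{i\le\nu}x_i\mu_i(w)\Big)+(1-\chi(y))e^{|y|^2}.$$

*Step 2: the degenerate minimizer persists.* In this step, $o(1)$ refers to $\epsilon\to0$. On a fixed neighborhood of the origin, $f$ is strictly convex in $\eta$, and $h:=\min_\eta f$ is $o(1)$-close in $C^7$ to $H+\sum x_i\mu_i$.

In the first two rows put $A_\theta w:=(s+\theta,z)$. In the third put
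$$A_\theta s:=(s_1+\theta_1+\theta_3s_2,\ s_2+\theta_2+\theta_4s_1).$$
For small $\theta$, these are affine bijections of $C$. Let $\Lambda(x',\theta)$ be the low part of the Taylor expansion of $w\mapsto h((x',x''),A_\theta w)$ at $0$.

For $f=f^0$ we have $\Lambda(0,0)=0$ and $\partial_{x_i}\Lambda(0,0)=\mu_i$. Modulo the span of the $\mu_i$, the derivatives in $\theta$ are, in the three rows,
$$4s^3;\qquad 6s^5;\qquad 6s_1^5,\ 6s_2^5,\ 2s_1s_2^3,\ 2s_1^3s_2 .$$
So the Jacobian of $\Lambda$ is invertible. For general $f$, the map $\Lambda$ is $C^1$-close to this one, and hence has a zero $(x',\theta)=o(1)$.

Set $\bar x=(x',x'')$, replace $h(x,w)$ by $h(x,A_\theta w)$, and let $\bar y$ correspond to $w=0$. Put $h_0:=h(\bar x,\cdot)-h(\bar x,0)$. Then $h_0-H$ has no low terms and is $o(1)$ in $C^6$. Taylor's formula and Step 1 give $|h_0-H|\le H/2$ on a fixed neighborhood of $0$ in $C$.

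Thus $\bar y$ is the unique minimizer of $f(\bar x,\cdot)$ on a fixed bounded neighborhood in $Y$ of the center of the chart, and its value is $o(1)$. On the rest of $Y$, and for small $x$, the function $f(x,y)$ exceeds a fixed positive multiple of $e^{|y|^2}$. This proves (i).

*Step 3: almost every tilt splits the minimizer.* In the first two rows let $\sigma=s$. In the third, let $\sigma$ be either $s_1$ or $s_2$. Denote the remaining coordinates of $w$ by $\xi$. Give $\sigma$ weight 1 and $\xi$ weight 2, and put $d=4,6,6$ in the three rows.

All nonconstant monomials of weight less than $d$ are low, so they are absent from $h_0$. Let $q$ be the part of $h_0$ of weight $d$, and let $\pi(\omega):=q(1,\omega)$. The coefficients of $\pi$ are close to those of the following model polynomials.

| $\nu$ | model polynomial and domain | nondegenerate local minimizers | values |
|---|---|---|---|
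| 6 | $1-\omega_1-\omega_2+\omega_1^2+6\omega_1\omega_2+2\omega_2^2$ on $\mathbb R^2_+$ | $(\frac12,0)$, $(0,\frac14)$ | $\frac34$, $\frac78$ |
| 10 | $1+12\omega-9\omega^2+2\omega^3$ on $\mathbb R_+$ | $0$, $2$ | $1$, $5$ |
| 11 | $1+\omega^2$ on $\mathbb R$ | $0$ | $1$ |

For small $\epsilon$, each listed point gives a nondegenerate local minimizer $\omega^*$ of $\pi$ with a nearby value.

Fix $u$ with $\ell_\sigma:=\nabla^2_{\sigma x}h(\bar x,0)u\ne0$, and put $t=\tau^{d-1}$. As $\tau\downarrow0$,
$$\tau^{-d}\big[h(\bar x+tu,\tau\sigma,\tau^2\xi)-h(\bar x+tu,0)\big]\longrightarrow q(\sigma,\xi)+\ell_\sigma\sigma$$
in $C^2$ on compact sets. For $\sigma\ne0$, the substitution $\xi=\sigma^2\omega$ preserves the constraints and turns the limit into $\sigma^d\pi(\omega)+\ell_\sigma\sigma$.

Since $d$ is even and $\pi(\omega^*)>0$, this function has a nondegenerate local minimizer $(\sigma^*,\omega^*)$, where $d\,\pi(\omega^*)(\sigma^*)^{d-1}=-\ell_\sigma$. It persists for small $\tau$. Hence ${\rm P}(\bar x+tu)$ has a nondegenerate local minimizer tending to $\bar y$, with value
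$$h(\bar x+tu,0)-(d-1+o(1))\left(\frac{|t\ell_\sigma/d|^{d}}{\pi(\omega^*)}\right)^{1/(d-1)}\qquad(t\downarrow0).$$

In the first two rows, the two choices of $\omega^*$ give different values. In the third row, the two choices of $\sigma$ give different values unless $|\ell_{s_1}/\ell_{s_2}|$ equals one particular constant. The local minimizer with the larger value is not global.

Finally, the coordinates of $s$ are among the $\mu_i$. So $u\mapsto\nabla^2_{sx}h(\bar x,0)u$ is onto $\mathbb R^c$ for small $\epsilon$. The excluded directions therefore lie in finitely many hyperplanes, which proves (ii). ∎

**Remark 4.1.** By (i), $S$ is inner semi-continuous at $(\bar x,\bar y)$. The obstruction is thus different from the jump in Mirrlees' example. With $F=|x-\bar x|^2$ and no upper level constraints, this point is the unique solution of (BP).

### 4.1 The case of the principal-agent problem

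**Corollary 4.1.** *Let $Y$ be a compact box of dimension $m$. Let $f$ be given by (1) with $n\ge2$, smooth data and $\sum_jP_j=1$. Suppose that*
$$m=1,\qquad\text{or}\qquad m=2\text{ and }n\le10,\qquad\text{or}\qquad n\le6 .$$
*Then, with the cost $\psi+p$ for almost every $p\in\mathcal P$, every point of $\operatorname{gph}S$ has an admissible direction. For every other pair $(m,n)$, some point of $\operatorname{gph}S$ has no admissible direction for all $(\psi,P)$ in a nonempty $C^8$-open set of data with positive probabilities.*

*Proof.* Put $\Pi x:=(x_j-x_n)_{j<n}$ and $\hat f(\hat x,y):=\psi(y)-\sum_{j<n}\hat x_jP_j(y)$. Then $f(x,y)=\hat f(\Pi x,y)-x_n$. The hypothesis says that $n-1<\nu(Y)$, so Theorem 3.1 applies to $\hat f$. If $\hat u\ne0$ is admissible for $\hat f$, then each $u\in\Pi^{-1}(\hat u)$ is admissible for $f$.

Now let $n-1\ge\nu(Y)$. The objective constructed in Theorem 4.1 has the form $f^0(\hat x,y)=\psi(y)+\sum_{j<n}\hat x_jb_j(y)$ with bounded $b_j$. Put $P_j:=1/n-\lambda b_j$ for $j<n$, and $P_n:=1-\sum_{j<n}P_j$. These are positive for small $\lambda>0$.

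Up to a function of $x$ alone, $f(x,y)=f^0(\lambda\Pi x,y)$. Small changes of $(\psi,P)$ correspond to small changes of $f^0$. Preimages of dense sets under $\Pi$ are dense, so Theorem 4.1(ii) gives the claim. ∎

### 4.2 The case of directions in both variables

Definition 2.2 confines $x$ to a cone but lets $y$ range over a ball. The spurious minimizers of Theorem 4.1 lie at a distance of order $t^{1/(d-1)}$ from $\bar y$, which is much larger than $t$. This suggests restricting both variables, as in the program $({\rm SCOP}_{(u,v)})$ of [1].

**Theorem 4.2.** *Let $n$ and $Y$ be arbitrary. For almost every $p\in\mathcal P$, the objective $f+p$ has the following property. At every $(\bar x,\bar y)\in\operatorname{gph}S$ where inf-compactness holds, there is a tangent direction $(u,v)$ of $\operatorname{gph}S$, with $u\ne0$, such that $\operatorname{gph}S$ and $\operatorname{gph}S_{\rm FO}$ coincide on $(\bar x,\bar y)+\mathcal V_{\varepsilon,\delta}(u,v)$ for some $\varepsilon,\delta>0$.*

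*Proof.* By Proposition 3.2(a), choose $u\ne0$ with $Lu=((0,\mathbf 1),I,\mathbf 1)$. Let $v$ be the derivative at $\bar x$, in direction $u$, of the point with coordinates $(\eta(x,0),0,0)$.

Let $(x,y)\ne(\bar x,\bar y)$ be a point of $\operatorname{gph}S_{\rm FO}$ in the directional neighborhood. As $\varepsilon,\delta\to0$, we have $x=\bar x+t(u+o(1))$ and $w=o(t)$ with $t>0$. Hence $\nabla_zh(x,w)=t(\mathbf 1+o(1))>0$. By (3), $z=0$ and $\nabla_sh(x,w)=0$. In particular, $w+C=C$.

Consider
$$R(w'):=h(x,w+w')-h(x,w)-h_0(w').$$
Then $R(0)=0$ and $\nabla_sR(0)=0$. As $(\varepsilon,\delta,w')\to0$,
$$\nabla_zR(w')=t(\mathbf 1+o(1)),\qquad\nabla^2_{ss}R(w')=t(I+o(1)).$$
So $R(s',z')\ge R(s',0)\ge0$ on a fixed neighborhood of $0$ in $C$. Since $h_0\ge0$, the point $y$ minimizes $f(x,\cdot)$ on a fixed neighborhood of $\bar y$ in $Y$. Proposition 2.1 now gives $y\in S(x)$.

It remains to prove tangency. The map $x\mapsto\nabla_sh(x,0)$ is a submersion at $\bar x$, and its derivative annihilates $u$. It therefore vanishes along a curve $x(t)=\bar x+tu+O(t^2)$. For small $t>0$, the point $w=0$ is stationary at $x(t)$. By the first part, this gives a curve in $\operatorname{gph}S$ with tangent $(u,v)$. ∎

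## 5 Conclusion

For a generic smooth lower level objective under LICQ and inf-compactness, the directional reformulation of [1] exists outside a set of codimension $6$, $10$ or $11$, according to the geometry of $Y$. It exists everywhere when the lower level variable is scalar. Each of the three numbers is sharp, and directions in both variables remove the exceptional set.

These results concern the existence of the reformulation, independently of the upper level objective. To derive M-stationarity as in [1], the direction must in addition be critical for $F$ and a constraint qualification must hold. We do not claim that a critical direction exists generically.
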